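# Global Minimization of the $L_0$-Fused Group Lasso in Logistic Regression: A Polynomial Algorithm and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_0$-fused group lasso ($L_0$-FGL) selects factors with a group lasso penalty and fuses their levels with an $L_0$ penalty on differences. It has so far been fitted by local methods applied to a smoothed objective. We determine when its global minimum can be computed. For one nominal factor with unit weights and arbitrary level frequencies, we reach the minimum within $\varepsilon$ in time polynomial in the sample size and $1/\varepsilon$. Without the group lasso term, we obtain the whole solution path exactly. Optimal clusters need not be intervals of the sorted level means, so the algorithm rests on a new ordering principle, which applies to every penalty that is a sum of cluster-size costs. The result is sharp: the problem becomes NP-hard if one binary covariate is added, or if the commonly recommended frequency weights are used. For both weightings we classify every layout with a fixed number of nominal and ordinal factors. Finally, replacing an arithmetic mean by a geometric mean in the frequency weights turns the NP-hard step of block coordinate descent into a polynomial one, for every design.

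**Key words:** categorical covariates, levels fusion, group lasso, $L_0$ norm, dynamic programming, NP-hardness

## 1. Introduction

A regression model with categorical covariates can be simplified by removing factors and by merging levels that have the same effect. The standard tool for the first task is the group lasso (Yuan and Lin (2006), Meier et al. (2008)). For the second, Bondell and Reich (2009) and Gertheiss and Tutz (2010) penalized absolute differences between level effects. Oelker et al. (2015) counted the nonzero differences instead, a method known as CAS-$L_0$. Kaufmann and Kateri (2022) combined this count with the group lasso to obtain $L_0$-FGL.

It has remained unclear whether this estimator can be computed. The algorithms proposed for it smooth the $L_0$ term and search locally, and the theory of Kaufmann and Kateri concerns the existence of suitable local minimizers. Local optimality says little about fusion: their existence proof exhibits the ordinary group lasso estimate as a local minimizer. Penalties of this form are NP-hard to optimize on general graphs (Boykov et al. (2001)). That does not settle the case of a nominal factor, where the graph is complete and the weights are prescribed.

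Exact univariate algorithms are known for other fusion penalties. Following Fisher (1958), they typically sort the levels and optimize over partitions into intervals. Examples are Dahl (2009), Nielsen and Nock (2014) and the SCOPE method of Stokell et al. (2021). Chen and Xu (2026) allow general unimodal losses, but no costs depending on cluster sizes. Behdin et al. (2026) penalize the numbers of distinct and of nonzero coefficients. The closest result is due to Yu and Jin (2026), who solve the constrained least squares version of that problem with unequal frequencies. There the zero cluster may be scattered, while all other clusters remain ordered.

Under the all-pairs $L_0$ penalty, however, *every* cluster attracts levels in proportion to its size. A rare level may pass several small clusters to join a large one, so that no sorted order is available. In this work we overcome this obstacle by a recursion that constructs the order together with the solution. We then prove that the tractable cases obtained in this way, and by a standard recursion for one ordinal factor, are the only ones unless P = NP.

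Section 2 formulates the problem. Section 3 states the classification and its consequences, and Section 4 presents the algorithm. The proofs are collected in Appendix A.

## 2. The $L_0$-FGL Minimization Problem

### 2.1 Objective function

We observe binary responses $y_1,\dots,y_n$ and $J$ factors. Factor $j$ has levels $0,\dots,p_j$, all of them observed, and its value in observation $i$ is $x_{ij}$. With $\beta_{j,0}=0$, $\eta_i=\beta_0+\sum_j\beta_{j,x_{ij}}$ and $\varphi(t)=\log(1+e^t)$, the objective is

$$
M(\beta)=\sum_{i=1}^n\{\varphi(\eta_i)-y_i\eta_i\}+\lambda_1\sum_{j=1}^J\sqrt{p_j}\,\|\beta_j\|_2+\lambda_0\sum_{j=1}^J\sum_{(r,s)}w^{(j,rs)}\mathbf 1\{\beta_{j,r}\ne\beta_{j,s}\}. \tag{2.1}
$$

The last sum runs over all pairs $0\le r<s\le p_j$ for a nominal factor, and over adjacent pairs for an ordinal factor. Levels with a common coefficient form a *cluster*. Setting $\lambda_1=0$ gives CAS-$L_0$, whose objective we denote by $M^0$.

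We consider *unit weights*, $w^{(j,rs)}=1$, and the *frequency weights* that Kaufmann and Kateri adopt from Gertheiss and Tutz. If $n_r$ is the frequency of level $r$ of the factor in question, the latter are

$$
\frac{2}{p_j+1}\sqrt{\frac{n_r+n_s}{n}}\quad\text{(nominal)},\qquad \sqrt{\frac{n_r+n_s}{n}}\quad\text{(ordinal)}. \tag{2.2}
$$

### 2.2 Layouts and tractability

A *layout* fixes the numbers of large nominal, large ordinal and small factors. A *large* factor may have any number of levels from two upwards. A *small* factor has at most $d$ levels, for a fixed $d\ge2$.

Fix a layout, one of the two weightings and a rational $\lambda_1>0$. The input consists of the $n$ observations, listed individually and satisfying $0<\sum_i y_i<n$, together with rational numbers $\lambda_0>0$ and $\varepsilon\in(0,1]$. The task is to find an *$\varepsilon$-minimizer*, that is, a vector $\hat\beta$ with
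$$M(\hat\beta)\le\min M+\varepsilon.$$
We call the problem *tractable* if this can be done in time polynomial in the input length and $1/\varepsilon$.

## 3. Tractability and Hardness of $L_0$-Fused Group Lasso

Our main result covers all layouts.

**Theorem 3.1 (Complexity dichotomy).** For every fixed $\lambda_1>0$, the complexity of $L_0$-FGL is as follows. Each hardness statement holds already for $\varepsilon=1$.

| Layout | Unit weights | Frequency weights |
|---|---|---|
| No large nominal factor, at most one large ordinal factor | tractable | tractable |
| One large nominal factor and no other factor | **tractable** | **NP-hard** |
| Every other layout | NP-hard | NP-hard |

*Proof.* See Appendices A.2 and A.4–A.7.

The last row includes one nominal factor accompanied by a single binary covariate. In that case the additional coefficient could be searched over a grid. The difficulty lies in the fusion problem that remains once this coefficient is fixed.

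For CAS-$L_0$ no approximation is needed. Define the likelihood of a partition of the levels by fitting the pooled proportion in each block, allowing the values 0 and 1.

**Theorem 3.2 (Exact solution path).** Consider one nominal factor. For every integer $\kappa\ge0$, a partition of maximal likelihood among those separating at most $\kappa$ pairs of levels can be computed exactly in time polynomial in $n$. Consequently, one can compute in polynomial time a list containing an optimal unit-weight CAS-$L_0$ partition for every $\lambda_0\ge0$.

*Proof.* See Appendix A.3.

With several factors, block coordinate descent (BCD) replaces the likelihood by a quadratic approximation and updates one factor at a time. The dummy columns of a factor have disjoint supports. Without smoothing of the penalty, the update of a nominal factor therefore minimizes

$$
\sum_{r=1}^pW_r(b_r-\tilde y_r)^2+\lambda_1\|b\|_2+\lambda_0\sum_{0\le r<s\le p}w_{rs}\mathbf 1\{b_r\ne b_s\},\qquad b_0=0. \tag{3.1}
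$$

Here $W_r>0$ is the working weight of level $r$, $\tilde y_r$ is its working response, and constants have been absorbed in the tuning parameters. At the starting value $\beta=0$, the weight $W_r$ is proportional to $n_r$.

**Theorem 3.3 (The block step).** Let the data in (3.1) be rational and $\lambda_0>0$.

1. Suppose $w_{rs}=u_ru_s$ with positive integers $u_0,\dots,u_p$. Then an $\varepsilon$-minimizer can be computed in time polynomial in the input length, $\sum u_r$, $\sum W_r$, $\max|\tilde y_r|$, $\lambda_1$ and $1/\varepsilon$.
2. Suppose $w_{rs}=\sqrt{W_r+W_s}$ and $\lambda_1=0$. Unless P = NP, no algorithm finds an $\varepsilon$-minimizer in time polynomial in the input length, $\sum_{r=0}^pW_r$, $\max|\tilde y_r|$ and $1/\varepsilon$.

*Proof.* See Appendices A.2 and A.6.

**Remark 3.4 (On the choice of weights).** The weights (2.2) are proportional to the square root of the arithmetic mean of $n_r$ and $n_s$. The geometric mean gives the product weights $n_r^{1/4}n_s^{1/4}$ instead. The two choices agree for equal frequencies and differ by less than 12% when the frequencies are within a factor of four. Taking $u_r=\lceil Dn_r^{1/4}\rceil$ and rescaling $\lambda_0$ represents the product weights to relative precision $O(1/D)$. Thus a small change of weights makes the block step globally solvable, whatever the number of factors and the dependence among them.

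The next example shows that restricting the search to sorted partitions can be statistically costly. Let $\bar y_r$ be the observed proportion at level $r$. Call fitted probabilities *order preserving* if $\bar y_r<\bar y_s$ implies $\hat\pi_r\le\hat\pi_s$.

**Proposition 3.5 (Failure of sorting).** Let level 0 have $p$ observations with success probability $\pi_0=3/4$, and let levels $1,\dots,p$ have one observation each with $\pi_r=1/2$. All responses are independent. With probability tending to one as $p\to\infty$:

1. the true partition is the unique optimal unit-weight CAS-$L_0$ partition for $\lambda_0=12/p$;
2. every order preserving fit satisfies $n^{-1}\sum_rn_r(\hat\pi_r-\pi_r)^2\ge1/384$.

*Proof.* See Appendix A.8.

## 4. Computational Approach

### 4.1 A general fusion problem

Let $Z\subset\mathbb R$ be finite, let $f_1,\dots,f_p$ be differentiable functions on $\mathbb R$, and let $u_1,\dots,u_p$ be positive integers with sum $U$. We minimize

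$$
F(b)=\sum_{r=1}^pf_r(b_r)+\sum_{z\in Z}\phi_z(U_z),\qquad U_z=\sum_{r:\,b_r=z}u_r, \tag{4.1}
$$

over $b\in Z^p$, where $\phi_z:\{0,\dots,U\}\to\mathbb R$ and $\phi_z(0)=0$. Up to an additive constant, the fusion penalty with weights $u_ru_s$ and reference value $b_0=0$ is the special case

$$
\phi_z(k)=-\tfrac{\lambda_0}{2}\bigl(k^2+2u_0k\,\mathbf 1\{z=0\}\bigr). \tag{4.2}
$$

Put $g_r=f_r'/u_r$. We assume that the levels are numbered so that these scores satisfy the *single crossing* condition

$$
r<s,\quad z<z',\quad g_s(z)\ge g_r(z)\quad\Longrightarrow\quad g_s(z')\ge g_r(z'). \tag{SC}
$$

Suppose that $u_r=1$ and $f_r(z)=n_r\psi(z)-S_rz+\chi(z)$, with $\psi$ convex and $\chi$ common to all levels. Then (SC) holds when the levels are numbered by increasing frequency. This covers all one-parameter exponential families.

**Theorem 4.1 (Exact minimization under single crossing).** Assume (SC). Suppose that either all $u_r=1$ and the $\phi_z$ are arbitrary, or all $\phi_z$ are concave. Then Algorithm 4.2 returns a global minimizer of (4.1) in $O(p^2U^3|Z|^3)$ operations.

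*Proof.* See Appendix A.1.

### 4.2 The recursion

For unit weights, the idea is to place the *rarest* level first. Once its value is chosen, a comparison of scores determines for every other level whether it lies to the left or to the right. The two sides are then treated in the same way. Condition (SC) ensures that each subproblem depends only on the two levels that bound it, so only polynomially many subproblems arise.

An *item* is a triple $(r,z,k)$ consisting of a level, a value $z\in Z$ and a counter $k\in\{1,\dots,U\}$. The counter records the weight accumulated in the current cluster. For items $A=(r,z,k)$ and $B=(r',z',k')$, put

$$
\gamma(A,B)=\begin{cases}f_{r'}(z')&\text{if }z'=z,\ k'=k+u_{r'},\\ f_{r'}(z')+\phi_z(k)&\text{if }z'>z,\ k'=u_{r'},\\ \infty&\text{otherwise.}\end{cases}
$$

Add two end markers $\bot$ and $\top$ with values $-\infty$ and $+\infty$. Put $\gamma(A,\top)=\phi_z(k)$. Put $\gamma(\bot,B)=f_{r'}(z')$ if $k'=u_{r'}$, and $\gamma(\bot,B)=\infty$ otherwise.

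A *list* is a sequence of items from $\bot$ to $\top$ that contains each level once and has nondecreasing values. Its cost is the sum of $\gamma$ over consecutive entries. If the counters are correct, this cost is $F(b)$ for the listed vector $b$. Otherwise it is infinite.

For $A=(r,z,k)$, define

$$
\mathcal L(A)=\{s>r:g_s(z)\ge g_r(z)\},\qquad \mathcal R(A)=\{s>r:g_s(z)<g_r(z)\}.
$$

Let $\mathcal R(\bot)=\mathcal L(\top)=\{1,\dots,p\}$ and $I(A,B)=\mathcal R(A)\cap\mathcal L(B)$. We write $z_A$ for the value of $A$.

**Algorithm 4.2 (Pivot recursion for levels fusion).**

**(1)** Compute $T(\bot,\top)$ by the following rules, storing every value $T(A,B)$ that is computed.

- **(1a)** If $I(A,B)$ is empty, set $T(A,B)=\gamma(A,B)$.
- **(1b)** Otherwise let $t=\min I(A,B)$ and set
$$T(A,B)=\min_C\{T(A,C)+T(C,B)\},$$
where $C$ ranges over the items of level $t$ with $z_A\le z_C\le z_B$.

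**(2)** Trace back the minimizing items and return their values.

**Remark 4.3 (On the structure).** The recursion has the form used for optimal search trees (Knuth (1971)). It is also related in spirit to the Voronoi separator method of Marx and Pilipczuk (2015). The new ingredients are Lemmas A.1 and A.2, which show that it applies to fusion. With an additional binary covariate, the difference of two logistic scores has a numerator that is quadratic in $e^z$, so two scores cross at most twice. The hardness in Theorem 3.1 thus appears as soon as a second crossing is allowed.

## 5. Conclusion

We have classified the complexity of $L_0$-FGL for every fixed layout under unit and frequency weights. A nominal factor with unit weights is tractable even though its optimal clusters may interlace. One more binary covariate, or the frequency weights, makes the problem NP-hard. Product weights allow every nominal block step to be solved globally to any prescribed accuracy, without smoothing.

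The polynomial bounds have high degree, and we make no claim about practical speed. The hardness results concern worst-case data and do not exclude good performance under statistical assumptions. The complexity of a single nominal factor with adaptive weights remains open.

## Appendix A. Proofs

### A.1 Proof of Theorem 4.1

We use two lemmas. The first is stated in a slightly more general form, which is needed in A.3.

**Lemma A.1 (Exchange).** Assume (SC), and let $F(b)=\sum_rf_r(b_r)+P(b)$ have a finite minimum on $Z^p$. Suppose that one of the following holds:

- (a) all $u_r=1$, and $P:Z^p\to\mathbb R\cup\{\infty\}$ is invariant under permutations;
- (b) $P=\sum_z\phi_z(U_z)$ with concave $\phi_z$.

Then there are a minimizer $b$ and an order of the levels, along which $b$ is nondecreasing, such that for all $r<s$,

$$
s\text{ comes after }r\iff g_s(b_r)<g_r(b_r). \tag{A.1}
$$

*Proof.* Among the minimizers, choose one with the smallest value of $\sum_r rb_r$. Fix $r<s$ with $b_r\ne b_s$, and put $D=f_s/u_s-f_r/u_r$. We claim that

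$$
D(b_s)\le D(b_r),\quad\text{with strict inequality if }b_s>b_r. \tag{A.2}
$$

In case (a), exchanging $b_r$ and $b_s$ changes $F$ by $D(b_r)-D(b_s)$. If $b_s>b_r$, the exchange also lowers $\sum_r rb_r$. This gives (A.2).

In case (b), let $h_z$ be a supergradient of $\phi_z$ at $U_z$. Let $\Delta_r$ be the change in $F$ when level $r$ alone moves to $b_s$, and let $\Delta_s$ be the change when level $s$ alone moves to $b_r$. By concavity,

$$
\Delta_r\le f_r(b_s)-f_r(b_r)+u_r(h_{b_s}-h_{b_r}),\qquad
\Delta_s\le f_s(b_r)-f_s(b_s)+u_s(h_{b_r}-h_{b_s}).
$$

Both changes are nonnegative, and the change for the downward move is positive by the choice of $b$. Hence $0<\Delta_r/u_r+\Delta_s/u_s\le D(b_r)-D(b_s)$, which gives (A.2).

If $g_s(b_r)\ge g_r(b_r)$, then $D$ is nondecreasing on $[b_r,\infty)$ by (SC), and (A.2) forces $b_s<b_r$. If $g_s(b_r)<g_r(b_r)$, then $D$ is strictly decreasing on $(-\infty,b_r]$, and (A.2) forces $b_s>b_r$.

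Ordering the levels by increasing $b$ therefore gives (A.1) for levels in different clusters. Within a cluster of value $z$, order the levels by decreasing $g_r(z)$, and break ties by decreasing index. Then (A.1) holds within clusters as well. ∎

**Lemma A.2 (Splitting).** Let $t=\min I(A,B)$, and let $C$ be an item of level $t$ with $z_A\le z_C\le z_B$. Then

$$
I(A,C)=I(A,B)\cap\mathcal L(C),\qquad I(C,B)=I(A,B)\cap\mathcal R(C).
$$

In particular, these two sets partition $I(A,B)\setminus\{t\}$.

*Proof.* It suffices to show $\mathcal L(C)\subseteq\mathcal L(B)$ and $\mathcal R(C)\subseteq\mathcal R(A)$. Both inclusions are trivial for end markers. Otherwise, let $r_A$ and $r_B$ be the levels of $A$ and $B$.

If $s\in\mathcal L(C)$, then $s>t>r_B$. Condition (SC) and $t\in\mathcal L(B)$ give $g_s(z_B)\ge g_t(z_B)\ge g_{r_B}(z_B)$.

If $s\in\mathcal R(C)$, then $s>t>r_A$. The contrapositive of (SC) and $t\in\mathcal R(A)$ give $g_s(z_A)<g_t(z_A)<g_{r_A}(z_A)$. ∎

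*Proof of Theorem 4.1.* By Lemma A.2 the recursion terminates. By induction on $|I(A,B)|$, the number $T(A,B)$ is the cost of a sequence from $A$ to $B$ with nondecreasing values whose interior contains exactly the levels in $I(A,B)$. Thus $T(\bot,\top)$ is the cost of the list found in step (2).

Now take the list given by Lemma A.1, with correct counters. Its cost is $\min F$. Suppose that $A$ and $B$ are entries of this list and that the levels between them form the set $I(A,B)$. We claim that $T(A,B)$ is at most the cost of the segment from $A$ to $B$.

This is immediate if $I(A,B)$ is empty. Otherwise let $C$ be the entry of level $t=\min I(A,B)$. By (A.1), the other levels of the segment precede $C$ if they lie in $\mathcal L(C)$ and follow $C$ if they lie in $\mathcal R(C)$. By Lemma A.2, the two subsegments contain exactly $I(A,C)$ and $I(C,B)$. The claim follows by induction.

Hence $T(\bot,\top)\le\min F$, and the returned vector is optimal. There are $O(p^2U^2|Z|^2)$ pairs of items, and each takes $O(p+U|Z|)=O(U|Z|)$ operations. ∎

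### A.2 Proof of the tractable cases of Theorem 3.1 and of Theorem 3.3(1)

**Step 1: Discretization.** Put $B=n+n/\lambda_1$. If $M(\beta)\le M(0)=n\log2$, then $\sum_j\|\beta_j\|_2\le n/\lambda_1$. A failure contributes at least $\eta_i$ to $M$, and a success contributes at least $-\eta_i$. Both occur, so $|\beta_0|\le B$. Since $M$ is lower semicontinuous, its minimum is attained.

Round every coordinate of a minimizer towards zero to the grid $Z=h\mathbb Z\cap[-B,B]$. Neither penalty increases. Each loss term is 1-Lipschitz in $\eta_i$, so $M$ increases by at most $n(J+1)h$. We enumerate all grid values of the intercept and of the boundedly many coefficients of small factors. At most one large factor remains, with coefficient vector $b\in Z^p$.

**Step 2: The group lasso term.** We use the standard variational bound (see Bach et al. (2012))

$$
\|b\|_2\le\frac{\|b\|_2^2}{2\tau}+\frac\tau2,\qquad\tau>0. \tag{A.3}
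$$

Its slack is at most $h$ when $\tau$ is the smallest positive multiple of $h$ with $\tau\ge\|b\|_2$. We enumerate the positive multiples $\tau\le B+h$ of $h$ and replace the norm by the right side of (A.3). Every resulting objective is an upper bound for $M$. The smallest of their minima is at most
$$\min M+\{n(J+1)+\lambda_1\sqrt p\}h.$$

**Step 3: Fusion.** Each remaining problem has the form $\sum_rf_r(b_r)$ plus the fusion penalty. For an ordinal factor, this is a shortest path problem through $p$ layers of $|Z|$ nodes, whatever the weights. For a single nominal factor with $S_r$ successes at level $r$,

$$
f_r(z)=n_r\varphi(\beta_0+z)-S_r(\beta_0+z)+\lambda_1\sqrt p\,z^2/(2\tau).
$$

Number the nonreference levels by increasing $n_r$. Then $f_s'-f_r'$ is nondecreasing for $r<s$, so (SC) holds. Theorem 4.1 applies with (4.2) and $u_r=1$.

**Step 4: Precision.** In the nominal case, round $\varphi'$ down to multiples of $h$ at the points of $h\mathbb Z$, interpolate linearly, and integrate from a rational approximation of $\varphi(0)$. The resulting function is convex and differentiable, has rational values and derivatives on the grid, and is within $O(Bh)$ of $\varphi$ on $[-2B,2B]$. Using it in place of $\varphi$ preserves (SC). All other irrational quantities can be rounded directly. A sufficiently small inverse polynomial $h$ makes the total error at most $\varepsilon$.

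**The block step.** Put $Y=\max|\tilde y_r|$. Clipping $b$ to $[-Y,Y]^p$ does not increase (3.1). Rounding towards zero then costs at most $4Yh\sum W_r$. Apply (A.3) with $\tau\le\sqrt pY+h$. The scores $g_r$ are now affine, with slopes $(2W_r+\lambda_1/\tau)/u_r$. Numbering the levels by increasing slope gives (SC), and Theorem 4.1 applies with the concave functions (4.2). ∎

### A.3 Proof of Theorem 3.2

Use the logits of all $p+1$ levels as variables. Put $\epsilon=n^{-2n-2}$. Let $Z$ consist of the logits of $\epsilon$, of $1-\epsilon$, and of all fractions in $(0,1)$ with denominator at most $n$. Let $P=0$ if at most $\kappa$ pairs of coordinates differ, and $P=\infty$ otherwise. Lemma A.1(a) applies.

In Algorithm 4.2, take $\phi_z=0$ and give each item a second counter for the number of fused pairs listed so far. It starts at zero and must increase by $k-1$ at an item whose first counter is $k$. The last transition costs zero if this counter is at least $\binom{p+1}2-\kappa$, and $\infty$ otherwise. The cost of a list with correct counters again equals the objective, so the proof in A.1 applies unchanged.

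The scores $n_r\pi-S_r$ are rational at all points of $Z$. So are the quantities $e^{-T(A,B)}$, which have polynomial bit length. The recursion can therefore be carried out exactly, in multiplicative form.

Let $\Lambda^*$ be the largest likelihood of an admissible partition. Replacing fitted probabilities 0 and 1 by $\epsilon$ and $1-\epsilon$ shows that the computed vector has likelihood at least
$$\Lambda^*(1-\epsilon)^n\ge\Lambda^*-n\epsilon>\Lambda^*-n^{-2n}.$$
The likelihood of its partition is at least as large. Partition likelihoods are rational numbers with denominators at most $n^n$, so distinct ones differ by at least $n^{-2n}$. The computed partition is therefore optimal. Running through $\kappa=0,\dots,\binom{p+1}2$ gives the required list. ∎

### A.4 Two lemmas for the hardness proofs

Let OPT be an NP-hard integer-valued function of instances of size $N$. An *encoding* of OPT is a polynomial-time construction of data, a rational $\lambda_0>0$, and efficiently approximable numbers $C$ and $\Delta$, with $1/|\Delta|$ polynomially bounded, such that

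$$
\inf M^0\ge C+\Delta\,\mathrm{OPT}-\frac{|\Delta|}8,\qquad M^0(\beta^\circ)\le C+\Delta\,\mathrm{OPT}+\frac{|\Delta|}8
$$

for some $\beta^\circ$ with polynomially bounded entries.

**Lemma A.3.** If an encoding exists for a layout and a weighting, then $L_0$-FGL with $\varepsilon=1$ is NP-hard for every fixed $\lambda_1>0$. This remains true when further factors are added to the layout.

*Proof.* Take $2R$ copies of the data and multiply $\lambda_0$ by $2R$. This does not change the weights. Let each additional factor be binary, equal to 0 in the first $R$ copies and to 1 in the others. By convexity, the loss does not increase if their coefficients are set to zero and half of their sum is added to the intercept. Hence

$$
2R\inf M^0\le\min M\le2R\,M^0(\beta^\circ)+\lambda_1\,\mathrm{poly}(N),
$$

where $M^0$ refers to the original data. For a sufficiently large polynomial $R$, every 1-minimizer $\hat\beta$ has $M(\hat\beta)/(2R)$ within $|\Delta|/4$ of $C+\Delta\,\mathrm{OPT}$. This determines OPT. ∎

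The next problem is a variant of the orientation problems of Cardinal et al. (2008). A *lattice graph* $(V,E)$ has $V\subseteq\{1,\dots,N\}^2$, and the ends of each edge differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$. Given numbers $c_w\in\{0,-3/2\}$ and an orientation with in-degrees $d_w$, put

$$
\Phi=\sum_{w\in V}(d_w^2+c_wd_w).
$$

Let $\Phi^*$ be the maximum of $\Phi$ over all orientations.

**Lemma A.4.** Computing the integer $2\Phi^*$ is NP-hard, with $N$ given in unary.

*Proof.* Computing the independence number $\alpha$ of a planar cubic graph is NP-hard (Mohar (2001)). Such a graph can be drawn in polynomial time on a square grid of polynomial size, with its edges as internally disjoint grid paths (Tamassia and Tollis (1989)).

Enlarge the drawing by a factor of four. In each path, replace one edge of the form $(4i+1,4j)(4i+2,4j)$ by a detour through $(4i+2,4j+1)$, or make the transposed replacement in a vertical segment. The new points are distinct and lie off the enlarged grid lines. After a translation we have a lattice graph in which each path has an even number $2k\ge4$ of interior vertices. Put $c_w=-3/2$ at the original vertices and $c_w=0$ elsewhere.

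Suppose that $j\in\{0,1,2\}$ end edges of a path point to original vertices. The interior in-degrees are at most 2 and sum to $2k+1-j$. Their squares therefore sum to at most $4k+1-j-2\cdot\mathbf 1\{j=2\}$. Equality is attained by pairing the remaining edges consecutively and pointing each pair at its common vertex.

The values $j$, summed over all paths, give the total in-degree of the original vertices. Up to a known constant, $\Phi^*$ is thus the maximum of

$$
\sum_{v\text{ original}}\bigl(d_v^2-\tfrac52d_v\bigr)-2\,\#\{\text{paths with }j=2\}.
$$

For $d_v=0,1,2,3$ the summand equals $0,-\frac32,-1,\frac32$. Suppose the set $S$ of original vertices with $d_v=3$ spans $e(S)$ original edges. Then the expression is at most $\frac32|S|-2e(S)\le\frac32\alpha$, since deleting one end of each such edge leaves an independent set. Equality is attained by giving in-degree 3 to a maximum independent set and in-degree 0 to the other original vertices. ∎

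In A.5–A.7, $X$ is a large integer, and $O(\cdot)$ hides factors that are polynomial in $N$ and independent of $X$. All comparisons hold when $X$ is a sufficiently large fixed power of $N\ge2$. The constructions therefore have polynomial size.

### A.5 A nominal and a binary factor with unit weights

We encode $2\Phi^*$. The aim is to construct, for each edge, levels that are indifferent between the two clusters representing its ends.

**Step 1: A loss with two prescribed minima.** Number the vertices $1,\dots,m$ and put $x_w=1+w/m$. For an edge $e=uv$ with $u<v$, let

$$
Q(x)=x(x+\tfrac12)(x+1),\qquad P_e(x)=(x-x_u)(x-\zeta_e)(x-x_v).
$$

Here $\zeta_e$ is the mean of the density proportional to $(x-x_u)(x_v-x)/Q(x)$ on $[x_u,x_v]$, so that $\int_{x_u}^{x_v}P_e/Q=0$. By partial fractions, $P_e/Q$ is the derivative of

$$
G_e(x)=x-a_e\log x+a_e'\log(1+2x)-a_e''\log(1+x),
$$

where
$$a_e=-2P_e(0)\in[2,16],\qquad a_e'=-4P_e(-\tfrac12)\in[13,63],\qquad a_e''=-2P_e(-1)\in[16,54].$$

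We have $G_e(x_u)=G_e(x_v)$ and $G_e<104$ on $[1,2]$. Moreover,

$$
G_e(x_w)\ge G_e(x_u)+\tfrac1{15}(3m)^{-4}\qquad(w\ne u,v). \tag{A.4}
$$

To see this for $x_w\le\zeta_e$, note that $G_e$ increases as $x$ moves from $x_u$ to $x_w$. On the middle third of that interval, $|P_e|\ge(3m)^{-3}$ and $Q\le15$. For $x_w>\zeta_e$, argue from $x_v$ instead.

**Step 2: The data.** Write the linear predictor as $\theta_r+\delta z$, where $z\in\{0,1\}$ is the binary covariate. Take $\lambda_0=1$ and put $H(x)=80\log(1+x)-x+110$. The counts below are rounded to integers, with errors of at most one.

- Each edge $e$ gives $X$ identical *edge levels*. At $z=0$, each has $X^2(80-a_e'')$ observations, of which $X^2a_e$ are successes. At $z=1$, each has $X^2a_e'$ observations, all failures.
- Each vertex $w$ gives $A_w=X^2H(x_w)+Xc_w/2$ identical *anchor levels*. Each has $X^8m$ failures at either value of $z$, together with $X^8mx_w$ successes at $z=0$ and $2X^8mx_w$ successes at $z=1$.

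For $x\in[1,2]$, the loss of an edge level at $(\theta,\delta)=(\log x,\log2)$ is

$$
X^2\{G_e(x)+H(x)-110\}+O(1). \tag{A.5}
$$

The *canonical vector* of an orientation has $\delta=\log2$. It assigns the value $\log x_w$ to the anchors of $w$ and to the levels of all edges pointing to $w$. Its number of fused pairs is

$$
\sum_w\left\{\binom{A_w}2+A_wXd_w+\frac{X^2d_w^2-Xd_w}2\right\}.
$$

The terms in $H$ cancel against (A.5), and $G_e$ takes the same value at both ends of $e$. The canonical vector therefore has

$$
M^0=C-\tfrac12X^2\Phi+O(X), \tag{A.6}
$$

with a computable constant $C$ that does not depend on the orientation.

**Step 3: Minimizers are nearly canonical.** A minimizer exists, because every level has both outcomes at $z=0$ and the anchors have both outcomes at $z=1$.

Identical levels are fused in every minimizer. Otherwise, consider moving the first to the value of the second, and moving the second to the value of the first. The two changes in $M^0$ sum to $-2$, so one of them is an improvement.

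There are $O(X^2)$ levels. Comparison with a canonical vector shows that the total anchor loss exceeds its minimum by $O(X^4)$. The loss of each anchor cell is convex, and its second derivative is at least a constant times $X^8$ within distance one of its minimizer. Hence $\delta=\log2+O(X^{-2})$, and the anchors of $w$ share a value $\hat\theta_w=\log x_w+O(X^{-2})$.

With all other coordinates fixed, an edge level minimizes its loss minus the number of other levels sharing its value. Its loss is $O(X^2)$-Lipschitz. By (A.5), this criterion equals
$$X^2\{G_e(x_w)-110\}+O(X)$$
at $\hat\theta_w$. At every value that is not an anchor value, it is at least $-O(X)$. By (A.4) and $G_e<104$, the level joins the anchors of an end of $e$.

Thus a minimizer has the same partition as a canonical vector. Passing to that vector does not increase the anchor loss, and it changes the total loss of the $O(X)$ edge levels by $O(X)$. With (A.6), we obtain $\min M^0=C-\frac12X^2\Phi^*+O(X)$. This is an encoding with $\Delta=-X^2/4$. ∎

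### A.6 One nominal factor with frequency weights, and proof of Theorem 3.3(2)

We first consider

$$
F(\theta)=\sum_rW_r(\theta_r-\tilde y_r)^2+\lambda\sum_{r<s}\sqrt{W_r+W_s}\,\mathbf 1\{\theta_r\ne\theta_s\}.
$$

The attraction of a level to a much heavier one hardly depends on its own weight. Its attraction to a much lighter one grows as the square root of its own weight. Combining the two will let the weight of a level act as a second spatial coordinate.

**Step 1: The data.** For a vertex $w=(i,j)$ of the lattice graph, put
$$\mu_w=i+Nj,\qquad\nu_w=j,\qquad q(w)=i^2-ij+j^2.$$
The $\mu_w$ are distinct integers. For an edge $e=uv$, the function $G_e(w)=q(w-u)+q(w-v)$ equals 1 at $u$ and $v$, and it is at least 2 at every other lattice point. Expanding it gives

$$
G_e(w)=2q(w)-\sigma_e\mu_w-\tau_e\nu_w+k_e
$$

with polynomially bounded integers $\sigma_e,\tau_e,k_e$.

Put $\xi=1/X$ and $\lambda=\xi^5$. Let $\rho$ be a multiple of $\xi$ within $\xi$ of $1/\sqrt2$. Define $t_e=1+\xi^3\tau_e$, and define $m_w$ and $A_w$ by

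$$
\lambda m_w=2\mu_w^2+\xi\nu_w,\qquad
\lambda A_w=\xi^{-22}-\mu_w^2-\xi\nu_w-2\xi^4q(w)+\rho\lambda c_w.
$$

The $m_w$ are integers. We use the following levels.

| Type | Number | $W_r$ | $\tilde y_r$ |
|---|---|---|---|
| heavy level of $w$ | 1 | $A_w^2$ | $\mu_w$ |
| light levels of $w$ | $m_w$ | $\xi^6$ | $\xi^{-6}\mu_w$ |
| level of edge $e$ | 1 | $t_e^2$ | $\xi^4\sigma_e/(2t_e^2)$ |

The total number of levels is $K=O(\xi^{-5})$. The function $F$ is coercive and lower semicontinuous, so it has a minimizer $\hat\theta$. Each coordinate $\hat\theta_r$ minimizes

$$
\Psi_r(z)=W_rz^2-2W_r\tilde y_rz-\lambda\sum_{s\ne r:\ \hat\theta_s=z}\sqrt{W_r+W_s}.
$$

**Step 2: Heavy levels.** We have $F(\hat\theta)\le F(\tilde y)=O(K^2\xi^{-22})=O(\xi^{-32})$, while $A_w^2\ge\xi^{-54}/2$. Thus the heavy level of $w$ has a value $\hat\theta_w=\mu_w+O(\xi^{11})$. In particular, these values are distinct.

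**Step 3: Light levels.** Let $r$ be a light level of $v$. All levels that are not heavy together contribute $O(\xi^3)$ to the last term of $\Psi_r$. Hence

$$
\Psi_r(\hat\theta_w)=-\xi^{-22}+(\mu_w-\mu_v)^2-\mu_v^2+O(\xi),
$$

whereas $\Psi_r\ge-O(\xi^{-6})$ away from the values of heavy levels. It follows that $\hat\theta_r=\hat\theta_v$.

**Step 4: Edge levels.** For the level of $e$, first leave out the contribution of the other edge levels, which is $O(\xi^5)$. The remainder of $\Psi_e(\hat\theta_w)$ is

$$
\begin{aligned}
&t_e^2\mu_w^2-\xi^4\sigma_e\mu_w-\lambda A_w-\lambda m_wt_e+O(\xi^6)\\
&\quad=-\xi^{-22}+(t_e-1)^2\mu_w^2-\xi(t_e-1)\nu_w+\xi^4\{2q(w)-\sigma_e\mu_w\}-\rho\lambda c_w+O(\xi^6)\\
&\quad=-\xi^{-22}+\xi^4\{G_e(w)-k_e\}-\lambda c_w/\sqrt2+O(\xi^6).
\end{aligned}\tag{A.7}
$$

Away from the values of heavy levels, $\Psi_e\ge-O(1)$. Since $\xi^4$ dominates $O(\xi^5)$, the level joins the cluster of an end of $e$.

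**Step 5: The optimal value.** The *canonical vector* of an orientation assigns $\mu_w$ to the heavy and light levels of $w$ and to the edges pointing to $w$. Formula (A.7) holds for this vector too. Each pair of edges with a common head saves a further $\sqrt2\lambda+O(\xi^8)$. Since $\sum_wd_w=|E|$, the canonical vector has the value $C-\lambda\Phi/\sqrt2+O(\xi^6)$, with a computable constant $C$.

By Steps 2–4, $\hat\theta$ has the same partition as a canonical vector. Passing to that vector removes the loss of the heavy levels. It changes each of the $O(\xi^{-5})$ other losses by $O(\xi^{11})$. Therefore

$$
\min F=C-\frac{\xi^5}{\sqrt2}\Phi^*+O(\xi^6). \tag{A.8}
$$

Choose the heavy level of some vertex $w_0$ as the reference level, and subtract $\mu_{w_0}$ from all values and responses. Fixing the reference coefficient at zero preserves the lower bound in (A.8) and leaves the canonical vectors feasible. An $\varepsilon$-minimizer of (3.1) with $\varepsilon=\xi^6$ thus determines $\Phi^*$. This proves Theorem 3.3(2).

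**Step 6: Logistic data.** Now fix $X$, so that all quantities above are polynomially bounded in $N$ and may be absorbed in $O(\cdot)$. Let $R$ be a further large integer, and put $Y=\max|\tilde y_r|$. Give level $r$

$$
n_r=\lceil8R^2W_r\rceil\ \text{ observations, with }\ S_r=\lceil n_r/2+2RW_r\tilde y_r\rceil\ \text{ successes.}
$$

Its empirical logit is $\tilde y_r/R+O(R^{-2})$. Write its predictor as $\theta_r/R$. Clipping all $\theta_r$ to $[-Y-1,Y+1]$ increases neither $M^0$ nor $F$. On this interval, the loss of level $r$ is

$$
n_r\log2+n_r\log\cosh\frac{\theta_r}{2R}-\Bigl(S_r-\frac{n_r}2\Bigr)\frac{\theta_r}R
=n_r\log2+W_r\theta_r^2-2W_r\tilde y_r\theta_r+O(1/R).
$$

Choose a rational $\lambda_0>0$ within $1/R$ of $\lambda K\sqrt{n/32}/R$. The weights (2.2) then satisfy
$$\lambda_0w^{(1,rs)}=\lambda\sqrt{W_r+W_s}+O(1/R).$$
Thus, on the clipped region, $M^0$ equals $F$ plus a known constant, up to $O(1/R)$. For a sufficiently large polynomial $R$, (A.8) gives an encoding of $2\Phi^*$ with $\Delta=-\xi^5/(2\sqrt2)$. ∎

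### A.7 Two ordinal factors, and completion of Theorem 3.1

Given a connected graph with three terminals, it is NP-hard to compute the least number OPT of edges whose deletion separates the terminals pairwise (Dahlhaus et al. (1994)).

Let $v_0,\dots,v_p$ be a walk that traverses every edge exactly twice. Let $r_1,r_2,r_3$ be positions at which it visits the three terminals. Both factors have levels $0,\dots,p$. Put $6X$ observations in each of the following cells:

- all cells $(r,s)$ with $v_r=v_s$, with success proportion $1/2$;
- the cells $(r_2,r_1)$ and $(r_3,r_2)$, with proportion $2/3$;
- the cells $(r_1,r_2)$ and $(r_2,r_3)$, with proportion $1/3$.

Add equal numbers of successes and failures to the diagonal cells until all row totals agree. By symmetry the column totals agree too. Under either weighting, all weights then have a common value $\omega\in\{1,\sqrt{2/(p+1)}\}$. Take $\lambda_0=1$, let $C$ be the saturated loss, and write the predictor in cell $(r,s)$ as $\theta_r-\theta_s'$.

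Let $V_1,V_2,V_3$ be the parts of an optimal cut, with the $a$-th terminal in $V_a$. Set $\theta_r=\theta_r'=a\log2$ when $v_r\in V_a$. This fits every cell exactly and gives $M^0=C+4\omega\,\mathrm{OPT}$.

Conversely, suppose that $M^0\le C+4|E|$. Then every observed logit is fitted within $O(X^{-1/2})$. Hence $\theta_r-\theta_s=O(X^{-1/2})$ whenever $v_r=v_s$, while the values at different terminals differ by at least $\log2-O(X^{-1/2})$.

Delete every edge along which $\theta$ changes at both traversals. Along a path of remaining edges, the values vary by only $O(X^{-1/2})$, so the terminals are separated. Thus $\theta$ has at least $2\,\mathrm{OPT}$ jumps. The same holds for $\theta'$. It follows that $\min M^0=C+4\omega\,\mathrm{OPT}$, which is an encoding.

Finally, A.6 and Lemma A.3 give the hardness statement in the second row of Theorem 3.1. Every layout in the third row contains either two large ordinal factors, or a large nominal factor and at least one other factor. The first case is covered by the present section. The second is covered by A.5 for unit weights and by A.6 for frequency weights. Lemma A.3 supplies the remaining factors and the group lasso term. Together with A.2, this proves Theorem 3.1. ∎
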